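# The Memory Cost of Guarantees in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The guaranteed payoff optimization (GPO) problem for partially-observable Markov decision processes (POMDPs) asks for a policy that maximizes the expected discounted payoff while keeping the payoff of every play at or above a threshold. Known solutions store the belief and the payoff that remains to be collected. We determine how far this information can be compressed.

Fix a POMDP with rational rewards and at most $w$ states per observation, a feasible rational threshold, and a discount factor $q/p$ in lowest terms. If rewards are observable, there are $\varepsilon$-optimal controllers that meet the threshold and have $O(\varepsilon^{-\chi})$ nodes, where
$$\chi=\max\Big\{\frac{w-1}{2},\ \frac{w+1}{2}\cdot\frac{\log q}{\log p}\Big\}.$$
For every $w$ and every rational discount factor, no smaller exponent works for all such POMDPs, even if controllers may randomize and miss the threshold by $\varepsilon$. In particular, the optimal exponent for fully-observable MDPs is $\log q/\log p$.

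With unobservable rewards, finite controllers may be unable to meet a feasible threshold. If they may miss it by $\varepsilon$, the optimal exponent is given by the same formula with $3w-1$ in place of $w+1$.

## 1 Introduction

POMDPs model an agent that acts on incomplete information, and its policies are usually compared by their expected discounted payoff. A good expectation does not exclude a disastrous play. Chatterjee, Novotný, Pérez, Raskin and Žikelić [CNP+17] therefore introduced the GPO problem, in which only policies that always collect at least a threshold $t$ may compete. For POMDPs with observable rewards, their solution maintains two quantities: the belief, and the *remaining payoff* needed to reach $t$.

One drawback of this representation is that both quantities can take infinitely many values. An implementation has to discard information. Discarding it is delicate for the remaining payoff, since an error in one direction breaks the guarantee and an error in the other forbids profitable actions. We ask how much *any* near-optimal policy has to remember, whichever algorithm produces it.

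The answer depends on the arithmetic of the discount factor $\gamma$. Consider a fixed fully-observable MDP with rational data. Constant memory suffices for $\gamma=0.5$. For $\gamma=0.501$ there are MDPs in which an $\varepsilon$-optimal policy needs $\Omega(\varepsilon^{-0.89})$ memory states, and $O(\varepsilon^{-0.9})$ always suffice. In contrast, the expectation alone and the worst case alone are both optimized without memory.

Let $\gamma=q/p$ in lowest terms, let $\alpha=\log q/\log p$, and let $w$ bound the number of states per observation. Our contributions, for rational rewards and feasible rational thresholds, are the following.

1. For observable rewards, we construct $\varepsilon$-optimal controllers that meet the threshold, with size exponent $\max\{(w-1)/2,\ \alpha(w+1)/2\}$. For arbitrary rewards, allowing the threshold to be missed by $\varepsilon$, we obtain $\max\{(w-1)/2,\ \alpha(3w-1)/2\}$.
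2. We prove that neither exponent can be lowered, for any $w$ and any rational $\gamma\in(0,1)$. Each smaller exponent is refuted by a single finite POMDP that does not depend on $\varepsilon$.

**Related Works.** Optimizing expectation under a worst-case constraint was studied for mean payoff and shortest paths in [BFRR14]. The closest work to ours is [CNP+17], which identifies the statistic above but does not bound the size of near-optimal policies.

The distinction between integer and non-integer $1/\gamma$ is well known for automata. Comparison of discounted sums is $\omega$-regular exactly in the integer case [BCV22], and in that case finite memory suffices for piecewise-constant utilities in MDPs [BGR+26]. For non-integer $1/\gamma$ there are size bounds for approximate determinization [BH14], approximate comparators with $O(1/\varepsilon)$ states when $1/\gamma=1+2^{-k}$ [BKVW22], and register bounds for approximate monitors [CHKS26]. Lower bounds for such devices do not directly apply to policies. A policy chooses part of the reward sequence, and it may perform poorly on rare histories.

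Memory-limited control for the expectation objective is studied in, e.g., [KES26]. The term $(w-1)/2$ in our formulas is the classical rate for approximating convex bodies by polytopes [Dud74, BI75], and is unrelated to the guarantee. To our knowledge, the second term and its optimality are new, already for MDPs.

## 2 Preliminaries

We use the model of [CNP+17].

**POMDPs.** A POMDP $P$ has finite sets of states, actions and observations, transition probabilities $\delta(s'\mid s,a)$, rewards $r(s,a)$, a deterministic observation for each state, and an initial belief $\lambda$. We assume that rewards are rational and that all initial states share an observation. Rewards are *observable* if $r(s,a)$ depends only on $a$ and the observation of $s$.

The *width* $w$ is the largest number of states sharing an observation, so MDPs have width 1. Throughout, $\gamma=q/p\in(0,1)$ is in lowest terms, and
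$$\beta=1/\gamma,\qquad \alpha=\log q/\log p,\qquad d=w-1 .$$

**Policies & Values.** A policy maps histories of actions and observations to distributions over actions. A play $s_0a_0s_1a_1\dots$ has payoff $\sum_k\gamma^kr(s_k,a_k)$. It is *consistent* with $\sigma$ if all its finite prefixes have positive probability under $\sigma$.

We write $\mathit{eVal}(\sigma)$ for the expected payoff and $\mathit{wVal}(\sigma)$ for the infimum of the payoffs of consistent plays. A threshold $t$ is *feasible* if some policy has $\mathit{wVal}(\sigma)\ge t$, and then
$$\mathit{gVal}(t)=\sup\{\mathit{eVal}(\sigma):\mathit{wVal}(\sigma)\ge t\}.$$

**Supports & Future Values.** By a *support* we mean the support $B$ of a reachable belief. Its successor under action $a$ and observation $o$ is $\Delta(B,a,o)$. The future value $\mathit{fVal}(B)$ is the best worst-case value achievable from $B$. For observable rewards it is the unique solution of
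$$\mathit{fVal}(B)=\max_a\ \min_{o:\,\Delta(B,a,o)\ne\emptyset}\big(r(B,a)+\gamma\,\mathit{fVal}(\Delta(B,a,o))\big)\tag{1}$$
[CNP+17, Proposition 2]. Always playing a maximizing action guarantees this value.

**Controllers.** A *controller* has a finite set of nodes and an initial distribution over them. It draws an action from a distribution determined by its current node. It then draws the next node from a distribution determined by the node, the action and the new observation. Its *size* is the number of nodes. It is *deterministic* if all these distributions are Dirac.

**Main Question.** An *$\varepsilon$-solution* is a controller with $\mathit{wVal}\ge t$ and $\mathit{eVal}\ge \mathit{gVal}(t)-\varepsilon$. In a *weak $\varepsilon$-solution*, the first condition is relaxed to $\mathit{wVal}\ge t-\varepsilon$. We ask how their size must grow as $\varepsilon\to0$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $P$, $\gamma$ and $t$.

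The relaxation is necessary when rewards are unobservable. The following example uses the familiar aperiodicity of expansions in rational bases, cf. [BHO15].

**Example 1.** Let $q>1$. A hidden sign is drawn uniformly and never changes. For sign $+$, the first reward is $-1$, and each later action $a\in\{0,\dots,p\}$ has reward $a$. For sign $-$, all rewards are negated. Observations only distinguish the first step from the others, so the width is 2.

Threshold 0 is met exactly when $\sum_{k\ge1}\gamma^ka_k=1$ on every consistent play. The greedy base-$\beta$ expansion achieves this. For any such sequence, the tails $x_k=\sum_{i\ge k}\gamma^{i-k}a_i$ satisfy $x_1=p/q$ and $x_{k+1}=\beta(x_k-a_k)$. Thus $x_k$ has reduced denominator $q^k$, and the tails are distinct. In a controller meeting the threshold, the current node would determine the tail. Hence no finite controller meets it.

## 3 Small Controllers for the GPO Problem

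For $n\in\{1,w\}$ define
$$\chi_n=\max\Big\{\frac d2,\ \alpha\Big(n+\frac d2\Big)\Big\}.$$
Here $n$ is the number of remaining payoffs to be tracked. There is one if rewards are observable, and otherwise one for each possible state.

**Theorem 1.** *Let $P$ have width $w$ and rational rewards, and let $t$ be a feasible rational threshold.*

*(i) If rewards are observable, there are deterministic $\varepsilon$-solutions of size $O(\varepsilon^{-\chi_1})$.*

*(ii) For arbitrary rewards, there are deterministic weak $\varepsilon$-solutions of size $O(\varepsilon^{-\chi_w})$.*

**Where the Exponent Comes From.** After $k$ steps, a remaining payoff lies on a lattice of spacing about $q^{-k}$. Confusing two neighbouring lattice points costs about $\gamma^kq^{-k}=p^{-k}$. Exact tracking is therefore worthwhile until $p^{-k}\approx\varepsilon$, when there are $q^k\approx\varepsilon^{-\alpha}$ values to distinguish.

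The cost of an error in the belief is quadratic, and it is discounted too. At the depth just found, the belief is needed only to precision $q^{-k/2}$, giving $q^{k(n+d/2)}$ nodes. In the first steps it is needed to precision $\sqrt\varepsilon$, but there are few remaining payoffs. The two demands peak at different times, which is why $\chi_n$ is a maximum.

**Pruning with Guarantees.** We build the controller backwards in layers, as is usual for policy graphs [KLC98]. Each layer is pruned with the following lemma. Part (a) is a version of the bound of [Dud74, BI75]. Part (b) allows pruning without any loss in the guarantee.

**Lemma 1.** *Let $F$ be a finite set whose elements $\nu$ carry vectors $v^\nu\in[-R,R]^B$, where $|B|\le w$. Let $0<\eta\le1$. The following hold with a constant $C=C(w,R)$.*

*(a) There is $F'\subseteq F$ of size at most $C\eta^{-d/2}$ such that, for every $\nu\in F$ and every belief $b$ on $B$, some $\nu'\in F'$ has $b\cdot v^{\nu'}\ge b\cdot v^\nu-\eta$.*

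*(b) If the elements also carry real labels, there is such a set of size at most $C\eta^{-1-d/2}$ in which $\nu'$ can always be chosen with label at least that of $\nu$.*

Appendix A proves Lemma 1 and Theorem 1.

## 4 Lower Bounds for the GPO Problem

**Theorem 2.** *Let $\gamma\in(0,1)$ be rational, $w\ge1$, $n\in\{1,w\}$, and $\chi<\chi_n$. There is a POMDP of width $w$ with rational data, for which threshold $0$ is feasible and every weak $\varepsilon$-solution has size $\Omega(\varepsilon^{-\chi})$. If $n=1$, its rewards are observable.*

**Overview of the Construction.** The POMDP has a hidden *type* $i\in\{1,\dots,w\}$ and three phases. Phase I generates a finely distributed belief about the type. In Phase II the agent receives random incomes and places stakes. Stakes are profitable on average, but the guarantee limits them to the money available. Phase III asks for a forecast of the type. During Phase II the agent must therefore remember both its balance and its belief.

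**Parameters.** Fix an integer $N\ge3$ and a rational $\varphi\in(0,1)$. Set
$$\mu=\frac{N-1}{N},\quad \theta=\gamma(1-\varphi),\quad Q=\frac{nq}{1-\gamma},\quad L=\frac{n+1+Q}{\varphi},\quad A=\lceil\beta(L+q)\rceil .$$
An action is a pair consisting of a *stake* $a\in\{0,\dots,A\}^n$ and a *forecast* $f\in\{0,\dots,N^2\}^d$. We put $f_w=0$ and write $\langle a\rangle$ for the sum of the coordinates of a vector. Type $i$ uses the account $\iota=\min(i,n)$.

**Shuffles.** For $z\in[0,N^2]^d$, let $b(z)$ be the distribution giving probability $z_i/(wN^2)$ to each type $i\le d$ and the rest to type $w$. A *shuffle* draws $u\in\{0,\dots,N-1\}^d$ uniformly and reveals it. Independently, it keeps the type with probability $\mu$ and otherwise redraws it from $b((N-1)u)$. Since $b$ is affine, a shuffle changes the belief $b(z)$ to $b(z')$, where
$$z'=\mu(z+u).\tag{2}$$

**The POMDP.** A state $(o;i)$ has observation $o$ and type $i$. The end states and the sink are fully observed. The initial observation is $(\mathrm I,0)$, and the initial type has distribution $b(1,\dots,1)$. Under action $(a,f)$, the rewards and transitions are as follows.

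| State | Reward | Successor |
|---|---|---|
| $(\mathrm I,u;i)$ | $0$ | with probability $1/2$, shuffle to $(\mathrm I,u';i')$; otherwise $(\mathrm{II},0;i)$ |
| $(\mathrm{II},c;i)$ | $\beta c_\iota-a_\iota$ | with probability $\varphi$, $(\mathrm{pay},a;i)$; otherwise $(\mathrm{II},c';i)$ with $c'$ uniform in $\{0,\dots,q-1\}^n$ |
| $(\mathrm{pay},a';i)$ | $(a'_\iota+\langle a'\rangle)/(\gamma\varphi)$ | $(\mathrm{III},0;i)$ |
| $(\mathrm{III},u;i)$ | $0$ | with probability $1/2$, shuffle to $(\mathrm{III},u';i')$; otherwise $(\mathrm{end},f,i)$ |
| $(\mathrm{end},f',i)$ | $wN^4+2wN^2f'_i-\lVert f'\rVert^2$ | an absorbing sink with reward $0$ |

The last reward is a quadratic score in the sense of Brier [Bri50]. The width is $w$, and rewards are observable when $n=1$. Rewards outside Phase II are non-negative, so never staking meets threshold 0.

Before the end state, only shuffles change the belief. By (2), its parameter $z$ stays in $(0,(N-1)^2]^d$, so every type remains possible.

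**Balances.** Let $\tau$ be the time at which Phase II starts. Number its rounds $k=0,1,\dots$, with incomes $c_k$ and stakes $a_k$. The balances before and after staking are
$$x_0=0,\qquad y_k=x_k-a_k,\qquad x_{k+1}=\beta(y_k+c_{k+1}).\tag{3}$$
The payoff collected by type $i$ through round $k$ is $\gamma^{\tau+k}y_{k,\iota}$.

The coin that ends Phase II is independent of the past and of the action. We may therefore define these variables for all $k$, by running the controller as if Phase II never ended. Probabilities involving them refer to this extended run.

The agent could try to choose stakes that make its balance easy to remember. The next lemma rules this out. It applies to both (2) and (3).

**Lemma 2.** *Let $P',Q'$ be coprime positive integers. Suppose that $X_0\in\mathbb Z^m$ and*
$$X_{k+1}=(P'/Q')(X_k-a_k+c_{k+1}),$$
*where the $a_k$ are random integer vectors and $c_{k+1}$ is uniform on $\{0,\dots,Q'-1\}^m$, independently of $(X_k,a_k)$. Then $X_k$ modulo $\mathbb Z^m$ is uniform on $((Q')^{-k}\mathbb Z/\mathbb Z)^m$.*

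**What Near-Optimality Forces.** Let $T$ be the first round with $y_T\notin[0,L]^n$, where $\theta^T=0$ if there is none. Define
$$\mathit{reg}(z,f)=\|z-f\|^2-\operatorname{dist}(z,\mathbb Z^d)^2\ \ge 0.$$
Let $\mathit{Reg}$ be the expectation of $\mathit{reg}(z,f)$ for the final belief and forecast, discounted by the time of the end state.

**Lemma 3.** *There is a constant $C_1$, depending only on the POMDP and $\gamma$, such that every weak $\varepsilon$-solution for threshold 0 satisfies:*

*(a) every coordinate of $y_k$ is always at least $-\varepsilon\beta^{\tau+k}$;*

*(b) $\mathbb E[\gamma^\tau\theta^T]+\mathit{Reg}\le C_1\varepsilon$.*

So a good controller keeps its balance bounded for a long time and forecasts accurately. Two different balances cannot both stay bounded under the same incomes and stakes, because their difference grows by a factor $\beta$ per round. The next lemma is the counterpart for beliefs.

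**Lemma 4.** *Let $j\ge0$ be an integer, $J=2j+2$ and $\ell=\mu^JN^{-j}$. Suppose $\|z-\tilde z\|_\infty\ge N^{-j}$. Obtain $z^+,\tilde z^+$ by applying (2) to $z,\tilde z$ with the same $J$ independent uniform vectors $u$. Every random integer vector $f$, even one depending on these vectors, satisfies*
$$\mathbb E[\mathit{reg}(z^+,f)+\mathit{reg}(\tilde z^+,f)]\ge\ell^2/8.$$

**Counting Nodes.** Define $\omega>0$ by $\theta=\gamma^{1+\omega}$, and put $\kappa=\gamma^3/128$.

**Proposition 1.** *There is $c_*>0$, depending only on the POMDP and $\gamma$, such that for all integers $j,k\ge0$ and all*
$$0<\varepsilon\le c_*\,\kappa^j\,\theta^k\min\{q^{-k(1+\omega)},N^{-2j}\},\tag{4}$$
*every weak $\varepsilon$-solution for threshold 0 has at least $\frac12q^{nk}N^{dj}$ nodes.*

Theorem 2 follows by optimizing $j$ and $k$, with $\varphi$ small and $N$ large. All proofs are in Appendix B.

**Corollary 1.** *For rational data, observable rewards and width $w$, the infimum of the exponents $\chi$ for which every feasible instance has $\varepsilon$-solutions of size $O(\varepsilon^{-\chi})$ is $\chi_1$. It equals $\log q/\log p$ for MDPs, and it exceeds $(w-1)/2$ exactly when $q^{w+1}>p^{w-1}$.*

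**Remark 1.** In our POMDP, 0 is the largest feasible threshold, because Phase I can last forever. The appendix of [CNP+17] suggests that at this threshold it suffices to optimize over the maximizing actions in (1). For MDPs this would yield memoryless optimal policies, which Theorem 2 excludes when $q>1$. The reason is that favourable outcomes create slack even when there is none initially.

## 5 Discussion

We have determined the optimal memory exponent of the GPO problem for every width and rational discount factor. The table gives some rounded values. The last two columns concern weak solutions.

| $\gamma$ | MDP | observable, $w=2$ | observable, $w=5$ | arbitrary, $w=2$ | arbitrary, $w=5$ |
|---|---|---|---|---|---|
| $1/2$ | 0 | 0.5 | 2 | 0.5 | 2 |
| $2/3$ | 0.63 | 0.95 | 2 | 1.58 | 4.42 |
| $19/20$ | 0.98 | 1.47 | 2.95 | 2.46 | 6.88 |

For observable rewards, the upper bound keeps the guarantee and the lower bound permits an $\varepsilon$-violation. Insisting on the exact guarantee, as [CNP+17] does, therefore costs nothing in the exponent.

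Our hard instances grow as $\chi$ approaches $\chi_n$, and we do not show that a single instance attains $\chi_n$. Irrational discount factors also remain open.

# Technical Appendix

## A Formal Proofs of Section 3

### Proof of Lemma 1

(a) For each belief $b$, choose an element whose vector $v(b)$ maximizes $b\cdot v$. Let $\pi$ be the orthogonal projection onto the vectors with coordinate sum zero, and set $\psi(b)=b+\pi v(b)$. For any two beliefs,
$$b\cdot(v(b)-v(b'))\le(b-b')\cdot\pi(v(b)-v(b'))\le\tfrac14\|\psi(b)-\psi(b')\|^2 .$$
The first inequality uses the optimality of $v(b')$ at $b'$ and $\pi(b-b')=b-b'$. The second is $x\cdot y\le\|x+y\|^2/4$.

The points $\psi(b)$ lie in a bounded part of an affine space of dimension at most $d$. Cover it by $O(\eta^{-d/2})$ cells of diameter $2\sqrt\eta$. For each cell that contains such a point, choose one point $\psi(b')$ and keep the element chosen for $b'$.

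(b) Scan $F$ in order of non-increasing labels. Keep an element if, at some belief, it beats every previously kept element by more than $\eta$. The resulting set has the required approximation property.

Let $v_1,v_2,\dots$ be the kept vectors and $b_1,b_2,\dots$ their witnessing beliefs. Put $u_j=b_j/\|b_j\|$. Since $\|b_j\|\le1$, we have $u_j\cdot v_j>u_j\cdot v_i+\eta$ for $i<j$. Hence the cap
$$\{x:\|x-v_j\|\le1,\ u_j\cdot(x-v_j)\ge1-\eta\}$$
misses the unit ball around every earlier $v_i$. The caps are therefore disjoint. Each contains a cone of height $\eta$ over a $(|B|-1)$-dimensional ball of radius $\sqrt\eta$, so its volume is $\Omega(\eta^{1+d/2})$. All lie in $[-R-1,R+1]^B$, which gives the bound. ∎

### Proof of Theorem 1

Let $n=1$ in case (i) and $n=w$ in case (ii). Choose $R>0$ with $|r|\le(1-\gamma)R$, so that all payoffs lie in $[-R,R]$. Let $0<\varepsilon<1$.

**The case $q=w=1$.** The remaining payoff starts at $t$ and evolves by $x\mapsto p(x-r)$, so it stays in a fixed lattice. A policy meets $t$ exactly when it always plays actions after which the remaining payoff is at most the future value of every successor [CNP+17, Proposition 1]. Under such actions $x\le R$.

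Values $x\le-R$ stay at most $-R$ and impose no restriction, so we identify them. The pairs (state, remaining payoff), with these actions, form a finite MDP. A deterministic memoryless optimal policy of that MDP is a 0-solution. From now on assume $(q,w)\ne(1,1)$.

**Requirements.** Write $v^\sigma(s)$ and $g^\sigma(s)$ for the expected and worst-case payoffs of a policy, or a controller node, started in state $s$. Say that $\sigma$ *meets* $x\in\mathbb R^B$ if $g^\sigma\ge x$ on $B$.

Let $D$ be a common denominator of the rewards, and put $\Lambda_k=\beta^kt+(Dq^k)^{-1}\mathbb Z$. A *$k$-requirement* on $B$ is a vector in $\Lambda_k^B$, which in case (i) must be constant. Given one, define on $\Delta(B,a,o)$
$$x^{a,o}(s')=\max\{\beta(x(s)-r(s,a)):s\in B,\ \delta(s'\mid s,a)>0\}.$$
This is a $(k+1)$-requirement. In case (i) it is constant because rewards are observable. Splitting off the first reward gives two facts.

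- (F1) If $\sigma$ meets $x$ and can play $a$ first, its continuation after $(a,o)$ meets $x^{a,o}$.
- (F2) If $\sigma_o$ meets $x^{a,o}-e$ for every possible $o$, then playing $a$ and continuing with $\sigma_o$ meets $x-\gamma e$.

**The layers.** Let $H=\lceil\log_\beta(1/\varepsilon)\rceil$. Tolerances $\eta_0,\dots,\eta_{H-1}\in(0,1]$ are chosen below. Set $e_H=2R$ and $e_k=\eta_k+\gamma e_{k+1}$. Set $e'_k=0$ in case (i) and $e'_k=e_k$ in case (ii). We construct sets of nodes $\Gamma_k(B)$ with the following property.

> For every $k$-requirement $x$ on $B$, policy $\sigma$ meeting $x$, and belief $b$ on $B$, some $\nu\in\Gamma_k(B)$ meets $x-e'_k$ and has $b\cdot v^\nu\ge b\cdot v^\sigma-e_k$.

For $k=H$ in case (i), use one node per support, playing a maximizing action of (1) and moving to the node of the successor support. In case (ii), use one node that repeats any action. The property holds in both cases.

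For $k<H$, a *candidate* consists of an action $a$ and a successor in $\Gamma_{k+1}(\Delta(B,a,o))$ for each possible $o$. Given $x,\sigma,b$, choose a possible first action $a$ of $\sigma$ with the best conditional expected payoff from $b$.

By (F1), we can apply the induction hypothesis to each continuation, with requirement $x^{a,o}$ and the posterior belief. If $o$ has probability zero under $b$, use any belief. By (F2), the resulting candidate meets $x-\gamma e'_{k+1}$. Its value at $b$ is at least $b\cdot v^\sigma-\gamma e_{k+1}$.

Either of the following two prunings now yields the property.

1. Group the candidates by the set of $k$-requirements $x$ for which they meet $x-\gamma e'_{k+1}$. This set is determined by rounding $g^\nu+\gamma e'_{k+1}$ down to $\Lambda_k$, using its minimum over $B$ in case (i) and all its coordinates in case (ii). There are at most $(2RDq^k+2)^n$ groups. Apply Lemma 1(a) with tolerance $\eta_k$ to each.
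2. In case (i), apply Lemma 1(b) with labels $\min_Bg^\nu$. In case (ii), group the vectors $g^\nu$ into $O(\eta_k^{-w})$ cubes of side $\eta_k$ and apply Lemma 1(a) to each group.

Taking the smaller result gives
$$|\Gamma_k(B)|=O\big(\min\{q^k,\eta_k^{-1}\}^n\,\eta_k^{-d/2}\big).\tag{5}$$

**The tolerances.** Put $K=\log_p(1/\varepsilon)$ and $h_k=\min\{k,|k-K|\}$. For real $k\ge0$ let
$$\Phi(k)=\min\{q^k,(\varepsilon\beta^k)^{-1}\}^n(\varepsilon\beta^k)^{-d/2}.$$
Then $\Phi(0)=\varepsilon^{-d/2}$ and $\Phi(K)=\varepsilon^{-\alpha(n+d/2)}$. The function $\log\Phi$ is affine on $[0,K]$ with slope $\log(q^n\gamma^{d/2})$, and affine after $K$ with slope $(n+d/2)\log\gamma<0$.

The first slope vanishes only if $q^{2n+d}=p^d$, which by coprimality is the excluded case. Hence there is $\xi<1$, independent of $\varepsilon$, such that $\Phi(k)\le\varepsilon^{-\chi_n}\xi^{h_k}$.

Choose $\zeta\in(0,1)$ with $\zeta^{n+d/2}>\xi$, and set $\eta_k=\varepsilon\beta^k\zeta^{h_k}$. This is at most 1 for $k<H$. For $0<s<1$ we have $\sum_ks^{h_k}\le3/(1-s)$. By (5), the total number of nodes is therefore
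$$O\Big(1+\varepsilon^{-\chi_n}\sum_k(\xi\zeta^{-n-d/2})^{h_k}\Big)=O(\varepsilon^{-\chi_n}).$$
Also $e_0=\sum_{k<H}\gamma^k\eta_k+2R\gamma^H=O(\varepsilon)$.

Apply the property at $k=0$ to $x\equiv t$, $b=\lambda$, and a policy meeting $t$ whose expected value is within $\varepsilon$ of $\mathit{gVal}(t)$. Take the resulting node as the initial node. Rescaling $\varepsilon$ by a constant finishes the proof. ∎

## B Formal Proofs of Section 4

### Proof of Lemma 2

We use induction on $k$, the case $k=0$ being trivial. Given $(X_k,a_k)$, the integer part of $X_k-a_k+c_{k+1}$ is uniform modulo $Q'$, and its fractional part is that of $X_k$. By the induction hypothesis, the integer vector $(Q')^k(X_k-a_k+c_{k+1})$ is uniform modulo $(Q')^{k+1}$. Multiplication by $P'$ permutes these residues and gives $(Q')^{k+1}X_{k+1}$. ∎

### Proof of Lemma 3

(a) Every account is used by some type, and every type is possible. After round $k$, there is a consistent play of that type which stays in Phase II and receives only zero incomes. Its payoff is at most $\gamma^{\tau+k}y_{k,\iota}$, and it must be at least $-\varepsilon$.

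(b) A stake $a$ costs $a_\iota$ immediately. With probability $\varphi$ it returns $(a_\iota+\langle a\rangle)/(\gamma\varphi)$ one step later, so its net expected value is $\langle a\rangle$. Given the final $z$ and $f$, the end reward has expectation $wN^4+\|z\|^2-\|z-f\|^2$. The joint law of phase lengths, shuffles, incomes and types does not depend on the policy. Consequently
$$\mathit{eVal}=C_0+\mathbb E\Big[\gamma^\tau\sum_k\theta^k\langle a_k\rangle\Big]-\mathit{Reg},\tag{6}$$
where $C_0$ does not depend on the policy.

For $x\ge0$, let $V(x)$ be the supremum of $\mathbb E\sum_k\theta^k\langle a_k\rangle$ over staking rules that start (3) at $x$ and keep every $y_k\ge0$. Such a rule from $x=0$, together with nearest-integer forecasts, meets threshold 0 and has $\mathit{Reg}=0$. Thus
$$\mathit{gVal}(0)\ge C_0+\mathbb E[\gamma^\tau]V(0).\tag{7}$$
We have $0\le V\le nA/(1-\theta)$. Staking $\lfloor x\rfloor$ once shows that $V(x)\ge\langle x\rangle-n$ on $[0,A]^n$. Moreover, every stake $a\le x$ satisfies
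$$V(x)\ge\langle a\rangle+\theta\,\mathbb E\,V(\beta(x-a+c)).$$

Condition on the run up to time $\tau$, and put $\varepsilon'=\varepsilon\beta^\tau$. Iterating the last inequality up to $T$, with bounded convergence, gives
$$V(0)\ge\mathbb E\Big[\sum_{k<T}\theta^k\langle a_k\rangle+\theta^TV(x_T)\Big].\tag{8}$$
If $T<\infty$, then $x_T\in[0,A]^n$ by the choice of $A$. We compare $V(x_T)$ with the actual remaining gain $G=\sum_{k\ge T}\theta^{k-T}\langle a_k\rangle$.

*Case 1: $y_T\ge0$.* Then $\langle y_T\rangle>L$. For $m>T$, (3) gives
$$\gamma^{m-T}y_m=y_T+\sum_{k=T+1}^m\gamma^{k-T}(\beta c_k-a_k).$$
By (a), the left side is at least $-\varepsilon'\beta^T$ in each coordinate. Hence
$$\sum_{k>T}\gamma^{k-T}\langle a_k\rangle\le\langle y_T\rangle+Q+n\varepsilon'\beta^T.$$
Since $\theta^{k-T}\le(1-\varphi)\gamma^{k-T}$ for $k>T$, the choice of $L$ yields
$$G\le\langle x_T\rangle-\varphi\langle y_T\rangle+Q+n\varepsilon'\beta^T\le V(x_T)-1+n\varepsilon'\beta^T.$$

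*Case 2: $y_T$ has a negative coordinate.* Here $G\le V(x_T)-1+C'$, where $C'=1+nA/(1-\theta)$. By (a), a negative coordinate of $y_k$ lies in $[-\varepsilon'\beta^k,0)$. This interval contains at most $\varepsilon'\beta^kq^k$ points of $q^{-k}\mathbb Z$. Since $y_k\equiv x_k$ modulo $\mathbb Z^n$, Lemma 2 shows that Case 2 with $T=k$ has probability at most $n\varepsilon'\beta^k$.

Combining the two cases with (8), and using $\theta\beta=1-\varphi$, we obtain
$$\mathbb E\sum_k\theta^k\langle a_k\rangle\le V(0)-\mathbb E\,\theta^T+n\varepsilon'(1+C'/\varphi).$$
Multiply by $\gamma^\tau$ and remove the conditioning. Together with (6), (7) and $\mathit{eVal}\ge\mathit{gVal}(0)-\varepsilon$, this proves (b) with $C_1=1+n(1+C'/\varphi)$. ∎

### Proof of Lemma 4

By symmetry, assume $\tilde z_i-z_i\ge N^{-j}$ for some $i$. Then $\tilde z^+_i-z^+_i\ge\ell$. By Lemma 2, applied to $z^+-\mu^Jz$, the coordinate $z_i^+$ is uniform modulo 1 on a translate of $N^{-J}\mathbb Z$.

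Since $N\ge3$, we have $\ell N^J=(N-1)^{2j+2}N^{-j}\ge4$, and also $\ell\le1$. An interval of length $\ell/2$ therefore contains at least $\ell N^J/4$ points of this translate. So with probability at least $\ell/4$ there is $h\in\mathbb Z+\frac12$ with $z_i^+\in[h-3\ell/4,\,h-\ell/4]$. In that event $\tilde z^+_i\ge h+\ell/4$.

If $f_i>h$, decreasing $f_i$ by 1 reduces $\|z^+-f\|^2$ by $2(f_i-z^+_i)-1\ge\ell/2$. Thus $\mathit{reg}(z^+,f)\ge\ell/2$. If $f_i<h$, increasing it shows in the same way that $\mathit{reg}(\tilde z^+,f)\ge\ell/2$. The expectation is therefore at least $\ell^2/8$. ∎

### Proof of Proposition 1

Condition on Phase I having exactly $j$ shuffles, that is, on $\tau=j+1$. This event has probability $2^{-(j+1)}$. Write $\Pr_j$ and $\mathbb E_j$ for the conditional law. Let $z$ be the belief parameter during Phase II, and let $\nu$ be the node from which the action of round $k$ is drawn.

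Apply Lemma 2 to Phase I and then, conditionally on Phase I, to Phase II. We find that $z\in N^{-j}\mathbb Z^d$ and $x_k\in q^{-k}\mathbb Z^n$, and that
$$\text{each value of }(x_k,z)\text{ has probability at most }q^{-nk}N^{-dj}.\tag{9}$$
We show that $\nu$ determines this pair with probability at least $1/2$.

**The node determines the balance.** Let $x^*(\nu)$ be the coordinatewise minimum of the finitely many values of $x_k$ that occur together with $\nu$ under $\Pr_j$. Consider a run with $x_k\ne x^*(\nu)$. Another run of positive probability reaches the same node at the same time, with a balance that is smaller by at least $q^{-k}$ in some coordinate.

Every continuation of nodes, stakes and incomes that is possible after the first run is also possible after the second. Lemma 3(a), applied to the second run, shows that in this coordinate the first run satisfies
$$y_{k+m}\ge\beta^m\big(q^{-k}-\varepsilon\beta^{j+1+k}\big)\ge\tfrac12\beta^mq^{-k}\qquad(m\ge0).$$
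The last step uses (4) with $c_*\le\gamma/2$.

Let $m$ be least with $\beta^m>2Lq^k$. Then $T\le k+m$ on the first run, and $\theta^m\ge(\gamma/(2L))^{1+\omega}q^{-k(1+\omega)}$. Lemma 3(b) gives
$$(\gamma/2)^{j+1}\,\theta^{k+m}\,{\Pr}_j[x_k\ne x^*(\nu)]\le C_1\varepsilon.$$
Since $\kappa\le\gamma/2$, condition (4) bounds this probability by $1/4$ if $c_*$ is small enough.

**The node determines the belief.** Take $J$ and $\ell$ from Lemma 4. Consider the event that $\tau=j+1$, Phase II ends immediately after round $k$, and Phase III has exactly $J$ shuffles. On this event the end state is reached at time $j+k+J+4$. The probability of the event, multiplied by the discount at that time, is
$$W=\varphi\gamma^2\theta^k(\gamma/2)^{3j+4}.$$
Conditioning on it does not change the law of $(\nu,z)$ under $\Pr_j$.

On this event, the joint law of the Phase III vectors $u$ and the final forecast depends on the past only through $\nu$. Let $\varrho(\nu,z)$ be the resulting expected value of $\mathit{reg}$. Then $W\,\mathbb E_j\varrho(\nu,z)\le\mathit{Reg}\le C_1\varepsilon$.

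Call $z$ *good for* $\nu$ if $\varrho(\nu,z)<\ell^2/16$. Distinct values of $z$ differ by at least $N^{-j}$ in some coordinate. By Lemma 4, at most one value is good for each node. Markov's inequality gives
$${\Pr}_j[z\text{ is not good for }\nu]\le\frac{16C_1\varepsilon}{W\ell^2}.$$
Since $\mu\ge1/2$, we have $\ell^2\ge16^{-j-1}N^{-2j}$. So $W\ell^2$ is at least a positive constant times $\kappa^j\theta^kN^{-2j}$. By (4), this probability is also at most $1/4$ if $c_*$ is small enough.

**Conclusion.** With probability at least $1/2$, we have $x_k=x^*(\nu)$ and $z$ is good for $\nu$. Each node accounts for at most one such pair. By (9), there are at least $\frac12q^{nk}N^{dj}$ nodes. ∎

### Proof of Theorem 2

Define $\omega'>0$ by $\kappa=N^{-2\omega'}$. For sufficiently small $\varepsilon$, we apply Proposition 1 in two ways.

First take $k=0$. Condition (4) becomes $\varepsilon\le c_*N^{-2j(1+\omega')}$. The largest admissible $j$ gives the size bound
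$$\Omega\big(\varepsilon^{-d/(2(1+\omega'))}\big).$$

Next, for a given $k$, take the largest $j$ with $N^{2j}\le q^k$. Then $\kappa^j\ge p^{-k\omega'}$, and the minimum in (4) is $q^{-k(1+\omega)}$. Since $\theta^kq^{-k(1+\omega)}=p^{-k(1+\omega)}$, condition (4) holds whenever $\varepsilon\le c_*p^{-k(1+\omega+\omega')}$. Also $N^j>q^{k/2}/N$. The largest such $k$ gives the size bound
$$\Omega\big(q^{k(n+d/2)}\big)=\Omega\big(\varepsilon^{-\alpha(n+d/2)/(1+\omega+\omega')}\big).$$

Every weak $\varepsilon$-solution thus has size $\Omega(\varepsilon^{-\chi_n/(1+\omega+\omega')})$. Finally, $\omega\to0$ as $\varphi\to0$, and $\omega'\to0$ as $N\to\infty$. Fixing $\varphi$ small enough and $N$ large enough makes this exponent at least $\chi$. ∎

Corollary 1 follows from Theorems 1 and 2, since $\alpha(w+1)>w-1$ is equivalent to $q^{w+1}>p^{w-1}$.
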